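# ADAPTIVE PENALTIES IN POOLED STOCHASTIC HOPFIELD NETWORKS ATTAIN THE LOVÁSZ BOUND

Claude

*Autonomous unpublished manuscript*

Grossi's adaptive stochastic neural model attacks monotone quadratic pseudo-Boolean problems by alternating random neuron updates, at a fixed temperature, with an increase of the weight of each violated constraint. The worst-case quality of its solutions was left open.

We study the variant in which each variable is carried by a pool of polynomially many $\pm1$ neurons. The energy, the logistic update and the learning rule keep their form, but a weight can now also decrease. We prove that, on every graph and from every initial neuron state, the time-averaged activity of this network solves the semidefinite relaxation that defines the Lovász number. Any inverse-polynomial accuracy is reached in polynomially many steps. Thermal equilibrium is not assumed, and one neuron update between two learning steps is enough.

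Consequently, with high probability, the network finds a maximum independent set in every perfect graph, once the vertex profits are slightly perturbed at random. It recovers a clique of size at least $16\sqrt n$ planted in $G(n,1/2)$ after arbitrary deletions of non-clique edges. On all graphs it approximates minimum vertex cover within any fixed factor above 2. The polynomials involved have very high degree.

*Keywords*: Hopfield networks; penalty learning; Glauber dynamics; Lovász number; perfect graphs; planted clique.

## 1. Introduction

A Hopfield network enforces constraints through penalties, and their weights are hard to choose. Small weights leave constraints violated, while large ones create many poor local optima. The adaptive stochastic neural model (ASNM) of Grossi [9] lets the network make the choice. Binary neurons are updated at random with logistic probabilities, and each violated constraint gains one unit of weight, whether or not equilibrium has been reached. Grossi studies the disappearance of violations, reports good experiments on maximum clique and minimum vertex cover, and ends by asking for a worst-case analysis of running time and approximation.

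Behind this lies a broader question: what does a network compute when it learns its own penalties? We answer it for a variant of ASNM with one structural change. Each variable is represented by the number of active neurons minus the number of inactive neurons in a pool. With suitable constant parameters, this network solves the Lovász semidefinite relaxation in polynomial time (Theorem 1). It does so although it stores only one integer per vertex and one per edge, computes no eigenvector and follows no cooling schedule.

Comparing the average activity of each pool with a fixed threshold then gives, with high probability:

- an optimal independent set, clique or vertex cover in every perfect graph, for polynomially bounded integer profits and after a random tie-breaking perturbation (Corollary 1);
- a clique of size at least $16\sqrt n$ planted in $G(n,1/2)$, even if an adversary deletes non-clique edges (Corollary 2);
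- a vertex cover within a factor arbitrarily close to 2 in every graph, for polynomially bounded integer costs (Corollary 3).

The difficulty is that the neuron dynamics need not mix, and that the weights change while it runs. The proof rests on two observations. First, a learning step permutes the joint states of neurons and weights, so it destroys no entropy. This forces each neuron to be nearly in balance with its current input most of the time. Second, under such balance and at moderate activity, the covariance matrix of the pools' fluctuations around their conditional means is, after rescaling, nearly the identity plus the weight matrix. Covariance matrices are positive semidefinite, so the noise itself enforces the semidefinite constraint.

The three problems above were already known to be tractable by convex programming. What is new is that penalty learning solves them. We make no claim about ASNM without pools, and our exponents are far too large for the bounds to be practical.

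Section 2 reviews earlier work. Section 3 presents the problem and its relaxation. Section 4 defines and analyzes the network, Sec. 5 derives the three applications, and Sec. 6 concludes.

## 2. Related Works

Raising the weights of violated constraints is the basis of the breakout method [18], of iterated Hopfield networks [2] and of edge-weighting searches for vertex cover [3]. For signed activities the same rule appears as unlearning in associative memories [12] and as the multiplier update of Platt and Barr [21]. We know of no earlier proof that a network or local search of this kind is exact on perfect graphs in polynomial time.

Without learning, the known results are partly negative. Chen *et al.* [4] show that simulated annealing on independent sets, started from the empty set with a predetermined schedule, needs $\exp(n^{\Omega(1)})$ steps to reach the optimum on some trees. On some bipartite graphs it achieves no constant ratio in that time. Both classes consist of perfect graphs. On the positive side, Gheissari *et al.* [8] find planted cliques of size $C\sqrt n$ with a fixed penalty, starting from the full vertex set.

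The closest work in method is that of Liu *et al.* [15], continued by Davies and Tan [5]. They show that a slowly mixing reversible chain soon becomes *locally stationary*, and deduce guarantees for triangle-free graphs and spiked matrices. Our Proposition 4.1 extends their entropy argument to weights that are learned during the run. They also ask whether Glauber dynamics can handle semirandom inputs. Corollary 2 is a result of this kind, although it uses learned weights and a weaker adversary than the one in their question.

The Lovász number [16] gives the polynomial algorithm of Grötschel, Lovász and Schrijver for perfect graphs [10] and the robust planted clique algorithm of Feige and Krauthgamer [6]. The quadratic form of it that we use is close to that of Luz and Schrijver [17]. Neural architectures for semidefinite programming exist, with matrix-valued states [13] or vector-valued messages [22]. Semidefinite programs can also be solved by reweighting constraints against an eigenvector oracle [1]. Our proof has a similar outer structure and uses the telescoping argument of online gradient methods [23], but there is no oracle. Its place is taken by Proposition 4.2, a discrete and approximate counterpart of the classical identity between Fisher information and mean Hessian.

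## 3. Monotone Constraints and Their Relaxation

A monotone Boolean constraint that depends on two variables either fixes both of them or is, after possibly complementing both, $x_ix_j=0$. The central problem of [9] is therefore

$$
\mathsf{maximize}\ \sum_{i=1}^n c_ix_i\qquad \mathsf{subject\ to}\ \ x_ix_j=0\ \ (ij\in E),\quad x\in\{0,1\}^n, \tag{1}
$$

where $G=(V,E)$ is a graph on $n$ vertices. We allow profits $c_i\in(0,1]$. This is the maximum weight independent set problem. Complementing the solution gives vertex cover, and complementing the graph gives maximum clique.

The *theta body* $\mathrm{TH}(G)$ is the set of vectors $p$ for which there are square-integrable real random variables $X_1,\dots,X_n$ with

$$
\mathbf EX_i=\mathbf EX_i^2=p_i\quad(i\in V),\qquad \mathbf EX_iX_j=0\quad(ij\in E). \tag{2}
$$

This is the usual semidefinite description, written in terms of the Gram matrix of $1,X_1,\dots,X_n$. The *Lovász number* is
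$$\vartheta=\vartheta(G,c)=\max\{c\cdot p:\ p\in \mathrm{TH}(G)\}.$$

The theta body lies in $[0,1]^n$, so $\vartheta\le n$. It contains the characteristic vector $\chi_I$ of each independent set $I$. Its points satisfy $p_i+p_j\le1$ on edges, because $\mathbf E(1-X_i-X_j)^2=1-p_i-p_j$. If $G$ is perfect, then $\mathrm{TH}(G)$ is the convex hull of the vectors $\chi_I$, and the complement of $G$ is perfect too [10, Chap. 9].

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. The next statement shows that the first condition in (2) need not be imposed.

**Proposition 3.1.** *Let $X$ be a square-integrable random vector with $\mathbf EX_iX_j=0$ for all $ij\in E$, and put*
$$D=\vartheta-\sum_i c_i\,\mathbf E(2X_i-X_i^2).$$
*Then $D\ge0$, and there is $p\in\mathrm{TH}(G)$ such that*
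$$c\cdot p\ge\vartheta-D,\qquad \sum_ic_i(\mathbf EX_i-p_i)^2\le D,$$
*and, for every $\chi\in\{0,1\}^n$,*
$$\sum_ic_i\,\mathbf E(X_i-\chi_i)^2\le 2D+2\|p-\chi\|_1 .$$

**Proof.** Let $X_i'=(\mathbf EX_i/\mathbf EX_i^2)X_i$, with $X_i'=0$ if $X_i$ vanishes almost surely. These variables satisfy (2) with $p_i=\mathbf EX_i'$. Moreover $\mathbf E(X_i-X_i')^2=p_i-\mathbf E(2X_i-X_i^2)$, so
$$D=(\vartheta-c\cdot p)+\sum_ic_i\,\mathbf E(X_i-X_i')^2 .$$
Both terms are nonnegative, which gives $D\ge0$ and the first two bounds. The last follows from $(X_i-\chi_i)^2\le2(X_i-X_i')^2+2(X_i'-\chi_i)^2$ and $\mathbf E(X_i'-\chi_i)^2=|p_i-\chi_i|$. □

## 4. The Model

For problem (1) with unit profits, the energy of ASNM is $\alpha\sum_i x_i-\sum_{ij\in E}\gamma_{ij}x_ix_j$, up to a term independent of $x$. High energy is favored. Since $x_ix_j$ indicates a violation, the learning rule is $\gamma_{ij}\leftarrow\gamma_{ij}+x_ix_j$.

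We keep both formulas and change the meaning of $x_i$. Vertex $i$ receives a pool $V_i$ of $K$ neurons with states $s_u\in\{-1,1\}$, and
$$x_i=\sum_{u\in V_i}s_u .$$
There are $N=nK$ neurons in all, and one integer weight per edge. With $b_i=\sqrt{c_i}$, the energy is

$$
\mathcal E(s,\gamma)=\alpha\sum_i b_ix_i-\sum_{ij\in E}\gamma_{ij}x_ix_j . \tag{3}
$$

To *update* a neuron $u\in V_i$ means to set $s_u=1$ with probability $1/(1+e^{-\beta\Delta_i})$, and $s_u=-1$ otherwise. Here
$$\Delta_i=2\Big(\alpha b_i-\sum_{j:\,ij\in E}\gamma_{ij}x_j\Big)$$
is the energy difference between the two values.

The network starts with zero weights and arbitrary neuron states. It runs $T$ cycles, each with two phases:

1. **Updating.** A uniformly random neuron is updated. This is done $\ell$ times, for any fixed $\ell\ge1$.
2. **Learning.** For every edge, $\gamma_{ij}\leftarrow\gamma_{ij}+x_ix_j$.

The product $x_ix_j$ may be negative, and so may the weights. Since the neurons of a pool are interchangeable, only the integers $x_i$ and $\gamma_{ij}$ have to be stored to run the dynamics.

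All parameters are determined by one integer $M\ge20n$, which sets the accuracy:

$$
K=M^7,\qquad T=M^{60},\qquad \alpha=TM^{10},\qquad \beta=\frac1{TM^{13}},\qquad \varepsilon=\frac{10n}{M}. \tag{4}
$$

We have not tried to optimize the exponents. Let $x(t)$ and $\gamma(t)$ be the values at the end of cycle $t$. The *normalized activities* and their time average are

$$
z_i(t)=\frac{(1-\varepsilon)\,x_i(t)}{M^4\,b_i},\qquad \bar z=\frac1T\sum_{t=1}^Tz(t). \tag{5}
$$

For the analysis put
$$\delta=\alpha\beta=M^{-3},\qquad m=x/K,\qquad y=m/\delta=x/M^4 .$$
Let $W$ be the symmetric matrix with $W_{ij}=\beta K\gamma_{ij}$ on edges and zeros elsewhere. An updated neuron of $V_i$ then has mean $\tau_i=\tanh h_i$, where

$$
h=\delta b-Wm=\delta(b-Wy). \tag{6}
$$

Note that $h_i$ does not depend on the neurons of $V_i$. The learning rule becomes

$$
W_{ij}(t)=W_{ij}(t-1)+\frac{M^2}{T}\,y_i(t)y_j(t)\qquad(ij\in E). \tag{7}
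$$

Since $|y_i|\le M^3$, we have $|W_{ij}(t)|\le M^8$ for all $t\le T$.

Informally, the entropy of a pool acts as a cost $y_i^2$, so the network sees the quadratic function $2b\cdot y-y^{\top}(\mathrm{Id}+W)y$. As an example, take a single edge with $c_1=1>c_2$. The weight $W_{12}=\sqrt{c_2}$ makes this function strictly concave, with maximizer $(1,0)$. Thus a finite penalty produces the optimum, whereas a weight above 1 would destroy concavity.

### 4.1. *Markov chain analysis*

Let $P_u$ be the Markov kernel that updates neuron $u$. For fixed weights, define the *defect* of a distribution $\nu$ on neuron states by
$$\rho=\sum_u\|\nu-\nu P_u\|_1 .$$
The Boltzmann distribution has defect zero, but a distribution of small defect may be very far from it. Let $\rho_t$ be the defect of the conditional distribution of $s(t)$ given $\gamma(t)$. It is a function of $\gamma(t)$.

**Proposition 4.1.** *For every initial neuron state,* $\ \frac1T\sum_{t=1}^T\mathbf E\rho_t\le M^{-12}$.

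**Proof.** Let $\nu_t$ be the joint distribution of $(s(t),\gamma(t))$, and continue the run for one extra cycle. Since $P_u$ leaves the weights unchanged, $\mathbf E\rho_t=\sum_u\|\nu_t-\nu_tP_u\|_1$.

For a finitely supported joint distribution $\nu$ put $F(\nu)=H(\nu)+\beta\,\mathbf E_\nu\mathcal E$, where $H$ is the Shannon entropy in natural units. The kernel $P_u$ preserves the distribution of all coordinates other than $s_u$, and makes the conditional distribution of $s_u$ proportional to $e^{\beta\mathcal E}$. By the chain rule for entropy,
$$F(\nu P_u)-F(\nu)=\mathrm{KL}(\nu\,\|\,\nu P_u).$$
Since $F$ is concave, the first update of cycle $t+1$ raises $F$ by at least $\frac1N\sum_u\mathrm{KL}(\nu_t\|\nu_tP_u)$. Further updates do not lower it.

The learning step is a bijection of $\{-1,1\}^N\times\mathbb Z^E$, so it preserves $H$. It lowers $\beta\mathcal E$ by
$$\beta\sum_{ij\in E}(x_ix_j)^2\le\frac{\beta n^2K^4}{2}=\frac{n^2M^{15}}{2T}.$$
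Summing over the cycles gives
$$\frac1N\sum_{t=1}^T\sum_u\mathrm{KL}(\nu_t\|\nu_tP_u)\le F(\nu_{T+1})-F(\nu_1)+\frac{n^2M^{15}}2 .$$

Up to cycle $T+1$ we have $|\gamma_{ij}|\le2TK^2$. Hence $|\beta\mathcal E|\le\delta N+n^2M^{15}$ and $0\le H\le N+n^2\ln(5TK^2)$. As $n\le M/20$ and $N\le M^8$, the right-hand side above is at most $M^{17}/2$. Pinsker's inequality $\|\nu-\nu'\|_1^2\le2\,\mathrm{KL}(\nu\|\nu')$ and the Cauchy–Schwarz inequality now give
$$\frac1T\sum_{t=1}^T\mathbf E\rho_t\le N\sqrt{M^{17}/T}\le M^{-12}.\qquad\square$$

For the next two propositions, fix weights with $|W_{ij}|\le M^8$ and any distribution on neuron states. Let $\rho$ be its defect and $\langle\cdot\rangle$ its expectation. Put
$$\mu=\langle y\rangle,\qquad \Omega=\delta^{-2}\sum_i\langle h_i\tau_i\rangle\ \ge 0 .$$
The number $\Omega$ measures the total activity of the network.

**Proposition 4.2.** *The following relations hold:*

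$$
\big|\langle y^{\top}Wy\rangle-(b\cdot\mu-\Omega)\big|\le M^9\rho, \tag{8}
$$

$$
|\mu|^2\le\langle|y|^2\rangle\le\Omega+n/M+\rho, \tag{9}
$$

$$
|b-(\mathrm{Id}+W)\mu|\le\delta\Omega+\rho, \tag{10}
$$

$$
\lambda_{\min}(\mathrm{Id}+W)\ge-\big(\delta^2\Omega\,\|W\|+2\|W\|^2/K+M\rho\big). \tag{11}
$$

**Proof.** Let $\xi_i=m_i-\tau_i$. For a function $f$ of the neuron states write $\partial_uf=\frac12(f|_{s_u=1}-f|_{s_u=-1})$. When $u\in V_i$ is updated, the conditional mean of $(s_u-\tau_i)f$ is $(1-\tau_i^2)\partial_uf$. Compare expectations before and after the update, use $|s_u-\tau_i|\le2$, and sum over $u\in V_i$. This gives

$$
\Big|K\langle\xi_if\rangle-\sum_{u\in V_i}\big\langle(1-\tau_i^2)\,\partial_uf\big\rangle\Big|\le2\rho\max|f| . \tag{12}
$$

The functions $1$, $\tau_i$ and $h_i$ do not depend on the neurons of $V_i$, and $|h_i|\le M^9$. Also $|\xi_i|\le2$, and $\partial_u\xi_i=1/K$ for $u\in V_i$. Therefore

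$$
|\langle\xi_i\rangle|,\ |\langle\xi_i\tau_i\rangle|\le\frac{2\rho}K,\qquad |\langle\xi_ih_i\rangle|\le2M^2\rho,\qquad \big|K\langle\xi_i^2\rangle-\langle1-\tau_i^2\rangle\big|\le4\rho . \tag{13}
$$

We shall also use $\tau_i^2\le h_i\tau_i$ and $|h_i-\tau_i|\le h_i\tau_i$. By symmetry it suffices to check the second inequality for $h_i\ge0$, where it is equivalent to $h_i\le\tau_i/(1-\tau_i)=(e^{2h_i}-1)/2$.

By (6), $y^{\top}Wy=b\cdot y-\delta^{-2}\sum_ih_i(\tau_i+\xi_i)$. So the left side of (8) is at most $2nM^8\rho\le M^9\rho$.

Expanding $m_i^2=(\tau_i+\xi_i)^2$ gives $\langle m_i^2\rangle\le\langle h_i\tau_i\rangle+(1+8\rho)/K$. Summing over $i$ and using $K\delta^2=M$ proves (9).

Again by (6), $b-(\mathrm{Id}+W)\mu=\langle h-\tau-\xi\rangle/\delta$. The $\ell_1$ norm of this vector is at most $\delta\Omega+2n\rho/(K\delta)$, which proves (10).

For (11), let $j\ne i$ and $u\in V_i$. Changing $s_u$ from $-1$ to $1$ changes $h_j$ by $-2W_{ij}/K$. By the mean value theorem,
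$$\partial_u\xi_j=\frac{W_{ij}}K\,(1-\tanh^2\omega)$$
for some $\omega$ with $|\omega-h_j|\le2|W_{ij}|/K$. The function $\tanh^2$ is 1-Lipschitz, so
$$0\le1-(1-\tau_i^2)(1-\tanh^2\omega)\le\tau_i^2+\tau_j^2+2|W_{ij}|/K .$$
Apply (12) with $f=\xi_j$, and note that $\langle\tau_i^2+\tau_j^2\rangle\le\delta^2\Omega$. We obtain

$$
\big|K\langle\xi_i\xi_j\rangle-W_{ij}\big|\le|W_{ij}|\big(\delta^2\Omega+2\|W\|/K\big)+4\rho . \tag{14}
$$

By (13) and (14), the matrix $\mathrm{Id}+W$ differs from the positive semidefinite matrix $K\langle\xi\xi^{\top}\rangle+\mathrm{diag}\langle\tau_i^2\rangle$ by a matrix of Frobenius norm at most $\|W\|(\delta^2\Omega+2\|W\|/K)+4n\rho$. This proves (11). □

### 4.2. *Convergence analysis*

We now show that local balance implies a global bound on the Lagrangian
$$L(y,W)=2b\cdot y-(1-\varepsilon)|y|^2-y^{\top}Wy .$$

**Proposition 4.3.** *In the setting of Proposition 4.2:*

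(a) $\langle y^{\top}Wy\rangle\le n/2+2M^9\rho$;

(b) $\langle L\rangle\ge\vartheta-M-3M^9\rho$;

(c) *if $\|W\|\le M^2$ and $\rho\le M^{-10}$, then* $\langle L\rangle\ge\vartheta-\varepsilon$.

**Proof.** By (8) and (9),
$$\langle y^{\top}Wy\rangle\le b\cdot\mu-|\mu|^2+n/M+2M^9\rho .$$
Since $|b|^2\le n$, we have $b\cdot\mu-|\mu|^2\le n/4$, and (a) follows. The same two relations give

$$
\langle L\rangle\ge b\cdot\mu+\varepsilon\Omega-n/M-2M^9\rho . \tag{15}
$$

Now $\varepsilon\Omega\ge\varepsilon|\mu|^2-n/M-\rho$ by (9), and $b\cdot\mu+\varepsilon|\mu|^2\ge-n/(4\varepsilon)=-M/40$. Together with $\vartheta\le n\le M/20$, this proves (b).

Under the hypotheses of (c), it suffices to prove

$$
b\cdot\mu+\varepsilon\Omega\ge\vartheta-5/M, \tag{16}
$$

since (15) then gives $\langle L\rangle\ge\vartheta-(n+7)/M\ge\vartheta-\varepsilon$. Note that $|\mu|^2\le\Omega+1$ by (9).

Suppose first that $\Omega\ge M^2$. Then $|b\cdot\mu|\le\sqrt{2n\Omega}\le2n\Omega/M$. The left side of (16) is therefore at least $8n\Omega/M\ge n\ge\vartheta$.

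Suppose now that $\Omega<M^2$. Take $X$ satisfying (2) with $c\cdot p=\vartheta$, and put $Y_i=b_iX_i$. Then
$$\mathbf E\,b\cdot Y=\mathbf E|Y|^2=\vartheta\le n,\qquad \mathbf E\,Y^{\top}WY=0 .$$
Let $A=\mathrm{Id}+W$ and $r=b-A\mu$. We have the identity
$$2b\cdot Y-Y^{\top}AY=b\cdot\mu+r\cdot(2Y-\mu)-(Y-\mu)^{\top}A(Y-\mu),$$
whose left side has expectation $\vartheta$. Since $|\mu|\le M+1$, we have $|2\mathbf EY-\mu|\le2M$ and $\mathbf E|Y-\mu|^2\le2M^2$. Relations (10) and (11) yield
$$
\begin{aligned}
\vartheta&\le b\cdot\mu+2M\big(M^{-3}\Omega+\rho\big)+2M^2\big(M^{-4}\Omega+2M^{-3}+M\rho\big)\\
&\le b\cdot\mu+4M^{-2}\Omega+5/M .
\end{aligned}
$$
As $4M^{-2}\le\varepsilon$, this proves (16). □

**Theorem 1.** *Let $G$ be any graph on $n$ vertices, let $c\in(0,1]^n$, and let $M\ge20n$ be an integer. Run the pooled network with parameters (4), from zero weights and any neuron state. Then there are $p\in\mathrm{TH}(G)$ and $D\ge0$, both determined by the run, such that*
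$$\mathbf ED\le\frac{30n^2}M$$
*and the following hold:*

(i) $c\cdot p\ge\vartheta(G,c)-D$;

(ii) $\sum_ic_i(\bar z_i-p_i)^2\le D$;

(iii) $\frac1T\sum_{t=1}^T\sum_ic_i(z_i(t)-\chi_i)^2\le2D+2\|p-\chi\|_1$ *for every* $\chi\in\{0,1\}^n$.

*In particular,* $|c\cdot\bar z-\vartheta(G,c)|\le D+\sqrt{nD}$.

**Proof.** We first bound the weights. Expanding $\|W(t-1)\|^2$ by means of (7) and dropping a square gives

$$
\|W(t)\|^2-\|W(t-1)\|^2\le\frac{2M^2}T\,y(t)^{\top}W(t)\,y(t). \tag{17}
$$

Sum over the cycles up to $t$ and take expectations. Apply Proposition 4.3(a) to each term, conditionally on the weights at the end of that cycle. With Proposition 4.1 we get, for every $t\le T$,
$$\mathbf E\|W(t)\|^2\le2M^2\big(n/2+2M^{-3}\big)\le2nM^2 .$$

Call cycle $t$ *bad* if $\|W(t)\|>M^2$ or $\rho_t>M^{-10}$. This event is determined by $\gamma(t)$. By Markov's inequality its probability, averaged over $t$, is at most $2n/M^2+M^{-2}\le3n/M^2$. Use Proposition 4.3(b) on bad cycles and Proposition 4.3(c) on the others:

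$$
\frac1T\sum_{t=1}^T\mathbf E\,L\big(y(t),W(t)\big)\ge\vartheta-\varepsilon-\frac{3n}M-\frac3{M^3}. \tag{18}
$$

Next we fix a run and turn it into an exactly feasible point of the relaxation. By (7), the average violation of an edge $ij$ is
$$v_{ij}=\frac1T\sum_{t=1}^Ty_i(t)y_j(t)=\frac{W_{ij}(T)}{M^2}.$$
Choose $t^*$ uniformly in $\{1,\dots,T\}$ and, independently, uniform signs $\sigma_{ij}$. Write $\mathbf E'$ for expectation over these choices only. With $e_i$ the unit vectors, define
$$Y=y(t^*)+\sum_{ij\in E,\ i<j}\sigma_{ij}\sqrt{|v_{ij}|}\,\big(e_i-\mathrm{sgn}(v_{ij})\,e_j\big).$$
The added sum has mean zero, and it makes $\mathbf E'Y_iY_j=0$ on every edge. Its contribution to $\mathbf E'|Y|^2$ is
$$2\sum_{ij\in E}|v_{ij}|\le\frac{n\|W(T)\|}{M^2}\le\frac{\|W(T)\|^2+n^2}{2M^2}\le\frac1T\sum_{t=1}^Ty(t)^{\top}W(t)y(t)+\frac{n^2}{2M^2},$$
where the last step uses (17). Hence

$$
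\mathbf E'\big[2b\cdot Y-(1-\varepsilon)|Y|^2\big]\ge\frac1T\sum_{t=1}^TL\big(y(t),W(t)\big)-\frac{n^2}{2M^2}. \tag{19}
$$

By (18), the expectation of the right side over runs is at least $\vartheta-2\varepsilon$.

Finally, apply Proposition 3.1 to $X_i=(1-\varepsilon)Y_i/b_i$, obtaining $p$ and $D$. The sum $\sum_ic_i\mathbf E'(2X_i-X_i^2)$ equals $1-\varepsilon$ times the left side of (19). Therefore
$$\mathbf ED\le\vartheta-(1-\varepsilon)(\vartheta-2\varepsilon)\le(n+2)\varepsilon\le\frac{30n^2}M .$$
The vector $X$ is $z(t^*)$ plus independent noise of mean zero. So $\mathbf E'X=\bar z$ and $\mathbf E'(X_i-\chi_i)^2\ge\frac1T\sum_t(z_i(t)-\chi_i)^2$, and (i)–(iii) follow from Proposition 3.1. The last claim follows from (i), (ii), $c\cdot p\le\vartheta$ and the Cauchy–Schwarz inequality. □

## 5. Applications

Fix a tolerance $\zeta\in(0,1/8]$, and decode a vector of activities as
$$S(z)=\{i:\ z_i>1/2+\zeta\}.$$
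In all three applications the output is $S(\bar z)$. We say that a run *settles on* a set $I$ if $S(\bar z)=I$ and also $S(z(t))=I$ in at least $(1-\zeta)T$ cycles. A sufficient condition is

$$
\frac1T\sum_{t=1}^T|z(t)-\chi_I|^2\le\frac\zeta{16}. \tag{20}
$$

Indeed, $S(z)\ne I$ implies $|z-\chi_I|^2>1/16$. Under (20) this can happen in at most $\zeta T$ cycles, and by convexity it cannot happen for $\bar z$.

### 5.1. *Perfect graphs*

Let the profits $w_i$ be integers in $[1,B]$. A time average could mix several optima, so we break ties by the isolation method of [19]. Put $Q=\lceil2n/\zeta\rceil$ and $B'=(nB+1)Q$. Draw $r_i$ independently and uniformly from $\{1,\dots,Q\}$, and give the network the profits
$$c_i=(nQw_i+r_i)/B'.$$

**Corollary 1.** *Let $G$ be perfect and $M\ge8000\,n^3BB'/\zeta^2$. With probability at least $1-\zeta$ over the perturbation and the run, the network settles on an independent set of maximum $w$-weight. Thus a number of cycles polynomial in $n$, $B$ and $1/\zeta$ suffices.*

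**Proof.** The numbers $r_i$ are positive and sum to at most $nQ$, so every $c$-optimal independent set is $w$-optimal. Once the other $r_j$ are fixed, at most one value of $r_i$ allows both a $c$-optimal set containing $i$ and one avoiding $i$. Hence the $c$-optimal set $I$ is unique with probability at least $1-n/Q\ge1-\zeta/2$. In that case every other independent set is worse by at least $1/B'$.

Since $G$ is perfect, $\vartheta=c\cdot\chi_I$, and the vector $p$ of Theorem 1 is a convex combination of characteristic vectors of independent sets. By (i), the sets other than $I$ have total coefficient at most $B'D$. So $\|p-\chi_I\|_1\le nB'D$.

As $c_i\ge1/(2B)$, part (iii) bounds the left side of (20) by $8nBB'D$. By Markov's inequality, (20) fails with probability at most $3840\,n^3BB'/(M\zeta)\le\zeta/2$. □

Taking complements gives minimum weight vertex covers and maximum weight cliques of perfect graphs.

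### 5.2. *Planted cliques*

Plant a clique on a set $I$ of $k$ vertices in $G(n,1/2)$. An adversary inspects the graph and deletes any edges that do not have both ends in $I$. The network runs on the complement $G$ of the result, with unit profits. It is not told $k$.

**Corollary 2.** *Let $k\ge16\sqrt n$ and $M\ge6000\,n^2/\zeta^2$. With probability $1-o(1)$ over the random graph, for every choice of the adversary, the network settles on $I$ with probability at least $1-\zeta$.*

**Proof.** We use the certificate of Feige and Krauthgamer [6]. Let $(a_{ij})$ be the adjacency matrix of the complement before the deletions. All its edges belong to $G$. For $j\notin I$ let $d_j=\sum_{i\in I}a_{ij}$. By Hoeffding's inequality, all $d_j\ge k/3$ with probability $1-o(1)$. Define a symmetric matrix $C$ by
$$
C_{ij}=\begin{cases}0,& i,j\in I,\\ 1-2a_{ij},& i,j\notin I,\\ 1-(k/d_j)\,a_{ij},& i\in I,\ j\notin I.\end{cases}
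$$
Then $C\chi_I=0$, and $\chi_I\chi_I^{\top}+C$ has entry 1 wherever $a_{ij}=0$.

To bound $C$, let $R$ be the symmetric matrix with unit diagonal whose other entries are $1-2a_{ij}$ outside $I\times I$ and fresh random signs inside. By [7], $\|R\|_{\rm op}\le(2+o(1))\sqrt n$ with probability $1-o(1)$. Setting the $I\times I$ block of $R$ to zero at most doubles this norm. The resulting matrix differs from $C$ only in the block $I\times(V\setminus I)$ and its transpose. The squared Frobenius norm of the difference in that block is
$$\sum_{j\notin I}\frac{(2d_j-k)^2}{d_j}\le\frac3k\,|R\chi_I|^2\le3\|R\|_{\rm op}^2 .$$
Hence $\|C\|_{\rm op}\le(2+\sqrt3)\|R\|_{\rm op}\le8\sqrt n\le k/2$ with probability $1-o(1)$.

Now take $p$ and $D$ from Theorem 1, and $X$ as in (2). Put $q=\sum_ip_i$ and $q'=\sum_{i\notin I}p_i$. Let $X^{\perp}$ be the component of $X$ orthogonal to $\chi_I$, so that $\mathbf E|X^\perp|^2\ge q'$. Then
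$$q^2\le\mathbf E\Big(\sum_iX_i\Big)^2=\mathbf E\,X^{\top}(\chi_I\chi_I^{\top}+C)X\le k\,\mathbf E|X|^2-\frac k2\,\mathbf E|X^{\perp}|^2\le kq-\frac k2\,q' .$$
Thus $q\le k$ and $q'\le2(k-q)$. By (i), $k-q\le D$, and so
$$\|p-\chi_I\|_1=k-q+2q'\le5D .$$
Part (iii) bounds the left side of (20) by $12D$. So (20) fails with probability at most $5760\,n^2/(M\zeta)\le\zeta$. □

### 5.3. *Vertex cover*

Let $G$ be any graph with at least one edge. Let the costs $w_i$ be integers in $[1,B]$, and put $c_i=w_i/B$. Here the decoding acts as the classical threshold rounding [11].

**Corollary 3.** *If $M\ge30\,n^2B/\zeta^3$, then with probability at least $1-\zeta$ the set $V\setminus S(\bar z)$ is a vertex cover of cost at most $2+20\zeta$ times the minimum.*

**Proof.** With probability at least $1-\zeta$ we have $BD\le\zeta^2$. Then (ii) gives $|\bar z_i-p_i|\le\zeta$ for all $i$. Every vertex of $S(\bar z)$ has $p_i>1/2$, so $S(\bar z)$ is independent. Every other vertex has $1-p_i\ge1/2-2\zeta$.

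Let $\mathrm{vc}\ge1$ be the minimum cost of a cover. Since $B\vartheta\ge\sum_iw_i-\mathrm{vc}$, part (i) gives
$$\Big(\frac12-2\zeta\Big)\sum_{i\notin S(\bar z)}w_i\le\sum_iw_i(1-p_i)\le\mathrm{vc}+BD\le(1+\zeta)\,\mathrm{vc}.$$
Finally, $2(1+\zeta)/(1-4\zeta)\le2+20\zeta$ for $\zeta\le1/8$. □

Every fixed ratio below 2 is hard to achieve under the Unique Games Conjecture [14], and a recent preprint [20] gives NP-hardness without that assumption.

## 6. Conclusions

When each variable is carried by a large enough pool of stochastic neurons, adding each constraint's violation to its weight solves the Lovász relaxation in polynomial time. Learning drives the average violation to zero, and thermal noise supplies positive semidefiniteness. For this variant we thus have worst-case guarantees of the kind asked for in [9], including exact optimization on perfect graphs, where simulated annealing can fail even on trees.

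Two questions remain. The first is how small the pools and the running time can be made, since our estimates are generous at several points. The second is whether networks with constraints of higher degree compute stronger relaxations in the same way.
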